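# The Perfect Matching Polytope Has No Faithfully Convex Formulation of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent program has no duality gap if its functions are finite and faithfully convex. It is shown here that this mild-looking condition can be very costly to meet. If such constraints define a set that projects exactly onto the perfect matching polytope on $n$ nodes, with $n$ even and large, then the total number of variables and constraints is at least $2^{cn^{1/3}}$ for a constant $c>0$. The variables must be counted: without a limit on them, $O(n^4)$ constraints suffice.

Let $f_0,\dots,f_m$ be finite convex functions on $R^N$, and consider the program

$$\text{(P)}\qquad\text{minimize } f_0 \text{ over } S=\{x\in R^N\mid f_1(x)\le0,\dots,f_m(x)\le0\}.$$

Rockafellar (Ref. 1) proved that a consistent program (P) has no duality gap if each $f_i$ is *faithfully convex*, meaning that it is affine on a segment only when it is affine on the whole line through that segment. As he noted, these are the functions

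$$f_i(x)=h_i(A_ix)+l_i(x),\tag{1}$$

with $h_i$ finite and strictly convex on $R^{k_i}$, $A_i$ linear, and $l_i$ affine. No differentiability is required. We take $k_i$ as small as possible, so that $k_i\le N$, and $k_i=0$ if $f_i$ is affine.

Any polytope $Q$ can be described by one convex inequality. How large must a description become if it has to satisfy Rockafellar's hypothesis? Let us say that faithfully convex constraints $f_1,\dots,f_m$ give a *faithful formulation* of $Q$ if $Q=T(S)$ for some affine map $T$. Its *size* is

$$\sum_{i=1}^m(k_i+1)\le m(N+1).\tag{2}$$

For linear constraints, this is the number of inequalities. The functions $h_i$ are free of charge, however complicated they may be.

The usual test case for such questions is the convex hull $Q_n$ of the perfect matchings of the complete graph on $n$ nodes, $n$ even. Its inequalities were found by Edmonds (Ref. 2). Yannakakis (Ref. 3) showed that lower bounds obtained from coverings by rectangles cannot exceed $O(n^4)$ for $Q_n$; see also Ref. 4, Lemma 3.1. Rothvoss (Ref. 5) proved that linear formulations of $Q_n$ nevertheless have size $2^{\Omega(n)}$, and Braun and Pokutta (Ref. 6) extended this to close approximations of $Q_n$.

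An exponential bound for semidefinite formulations, also valid for close approximations, appears in a recent preprint (Ref. 7). For general cones, there are the factorization theorem of Gouveia, Parrilo, and Thomas (Ref. 8) and Saunderson's nonexistence theorems for cones without long chains of faces (Ref. 9).

These results do not settle the present question. A single strictly convex inequality in the original variables approximates $Q_n$ as closely as one wishes. Hence, no bound that survives approximation can hold for faithful formulations. Our main result concerns exact ones.

**Theorem 1.** There is a constant $c>0$ such that, for all sufficiently large even $n$, every faithful formulation of $Q_n$ has size at least $2^{cn^{1/3}}$.

By (2), the same bound holds for $m+N$, with $c$ halved. We do not know whether the exponent $1/3$ can be raised to $1$, as it can for linear formulations, and we have not tried to obtain a good value of $c$.

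Two further results show what Theorem 1 depends on. Let $Q$ be a polytope of positive dimension. Choose finitely many affine functions $s_F$, each with minimum $0$ on $Q$, such that the inequalities $s_F\ge0$ cut $Q$ out of its affine hull. The *slack matrix* has entries $M(F,v)=s_F(v)$, where $v$ runs over the vertices. A *rectangle* is a product of a set of rows and a set of columns, and it is *admissible* if $M$ is positive on it. Let $\operatorname{rc}(Q)$ be the least number of admissible rectangles covering the positive entries, when there is one row for each facet.

**Theorem 2.** Every polytope $Q$ of positive dimension has a faithful formulation with $\operatorname{rc}(Q)$ constraints. If every two facets of $Q$ meet, no smaller number is possible. In particular, for even $n\ge6$, the least number of constraints for $Q_n$ is $\operatorname{rc}(Q_n)=O(n^4)$.

Thus, Theorem 1 is false if only constraints are counted. Nor can it be deduced from Refs. 5 and 7 by converting faithful formulations into semidefinite ones at polynomial cost, because no such conversion exists in general. Here, a *semidefinite formulation of order $p$* represents a set as an affine image of an affine section of the cone of positive semidefinite $p\times p$ matrices.

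**Theorem 3.** For each $r\ge2$, there is a polygon with $2^r+1$ edges that has a faithful formulation of size at most $2(r+1)^2$, but no semidefinite formulation of order less than $2^{r/4-1}$.

The proof of Theorem 1 rests on the fact that a small faithful formulation expresses $M$ as a combination of admissible rectangles whose coefficients have small total absolute value but arbitrary signs. The method of Ref. 5 needs nonnegative coefficients. We construct a functional that equals $-1$ on $M$ and is small in absolute value on every admissible rectangle.

Several ideas are borrowed. Lemma 1 follows the pattern of the factorization theorems in Refs. 3 and 8. Lemma 2 adapts the decompositions of rectangles due to Göös, Lovett, Meka, Watson, and Zuckerman (Ref. 10) and to Kothari, Meka, and Raghavendra (Ref. 11); we need a version for distributions with very sparse support. Lemma 4 is a form of the known hardness of parity equations on expanders (Ref. 12), which Göös, Jain, and Watson applied to linear formulations (Ref. 13). The dimension count for Theorem 3 follows Refs. 14–15.

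Call a nonnegative matrix *faithful* if any two columns that have a zero in the same nonzero row are equal. In such a matrix, the zero sets of any two nonzero rows are equal or disjoint.

**Lemma 1.** (a) A faithful formulation of $Q$ with $m$ constraints yields faithful matrices $B_1,\dots,B_m$ with sum $M$ and $\operatorname{rank}B_i\le k_i+2$.

(b) If $M$ is the sum of nonzero faithful matrices $B_1,\dots,B_m$, then $Q$ has a faithful formulation with $m$ constraints and $k_i\le\operatorname{rank}B_i$.

**Proof.** (a) Restrict all functions to the affine hull of $S$. By faithful convexity, a constraint function that vanishes on $S$ now vanishes identically. Discard it and put $B_i=0$. Each remaining function is negative somewhere on $S$, so averaging gives a point where all are negative.

Each function $s_F\circ T$ attains the minimum $0$ on $S$. The Kuhn–Tucker conditions at a minimizer (Ref. 16, Theorems 28.2–28.3) give multipliers $y_{Fi}\ge0$ and affine functions $a_{Fi}\le f_i$ such that

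$$s_F\circ T+\sum_i y_{Fi}a_{Fi}\equiv0.$$

For each vertex $v$, choose $x_v\in S$ with $Tx_v=v$, and set $B_i(F,v)=-y_{Fi}a_{Fi}(x_v)$. These matrices are nonnegative and have sum $M$.

Suppose that a nonzero row $F$ of $B_i$ vanishes at $v$ and $v'$. On the segment joining $x_v$ and $x_{v'}$, we have $0=a_{Fi}\le f_i\le0$. Therefore, $f_i$ vanishes on the whole line through these points. Every affine minorant of $f_i$ is then constant on that line, so columns $v$ and $v'$ are equal.

Finally, by (1), the function $a_{Fi}-l_i$ is bounded above, and hence constant, on each fiber of $A_i$. Thus, $a_{Fi}$ lies in the span of $l_i$, the constants, and the $k_i$ coordinates of $A_i$. This bounds the rank.

(b) Let $x_v$ consist of $v$ followed by the columns of $B_1,\dots,B_m$ at $v$. We work on the affine hull of these points, write its elements as $x=(u,u^1,\dots,u^m)$, and put $Tx=u$. Then $u\in\operatorname{aff}Q$ and $s_F(u)=\sum_iu^i_F$. Moreover, $u^i_F=0$ if row $F$ of $B_i$ is zero.

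Each nonzero row $F$ of $B_i$ has a zero, since $B_i\le M$. Let $c^F$ be the common value of the columns in which it vanishes, and define

$$f_i(x)=\max_F\{\varepsilon\|u^i-c^F\|^2-u^i_F\},$$

the maximum being over the nonzero rows. This is a strictly convex function of $u^i$, which ranges over an affine set of dimension at most $\operatorname{rank}B_i$. Each column either equals $c^F$ or is positive in row $F$. Hence, for small $\varepsilon>0$, every $x_v$ is feasible. Conversely, feasibility implies $u^i\ge0$ for all $i$, and so $u\in Q$. ∎

We have no further use for the variables of (P), and the letters $x,y$ will now denote elements of finite sets. A probability distribution $\pi$ on $X\times Y$ is called *$\rho$-mixing* if its marginals are uniform and

$$|E_\pi[f(x)g(y)]-Ef\,Eg|\le\rho\|f\|\,\|g\|$$

for all real functions $f,g$, where $\|f\|^2=Ef^2$. The density of $\pi$ with respect to the uniform distribution is then $1+K$, where the kernel $K$ has operator norm at most $\rho$.

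**Lemma 2.** For $b=1,\dots,t$, let $X_b,Y_b,Z_b$ be finite sets, with products $X,Y,Z$. For each $a\in Z_b$, let $\pi_{b,a}$ be a $\rho$-mixing distribution on $X_b\times Y_b$. For $z\in Z$, let $\pi_z$ be the product of the distributions $\pi_{b,z_b}$. Suppose that

$$\lambda\ge1,\qquad 32\lambda^3\rho t\le1.\tag{3}$$

Let $R\subset X\times Y$ be a rectangle, and let $w\ge0$. Then $z\mapsto\pi_z(R)$ is uniformly within $2\lambda^{-w}$ of a sum of functions, each of which depends on at most $w$ coordinates of $z$ and vanishes wherever $\pi_z(R)=0$.

**Proof.** A *cell* consists of a set $I\subset\{1,\dots,t\}$ and a nonempty rectangle $X'\times Y'$ on which $x_I$ and $y_I$ have fixed values $\xi$ and $\eta$. Its density is

$$d=\Pr(X'\mid x_I=\xi)\,\Pr(Y'\mid y_I=\eta),$$

where $\Pr$ denotes uniform probability. Its weight at $z$ is

$$W(z)=\lambda^{|I|}\,\pi_z(x_I=\xi,\ y_I=\eta)\,d^{1/4}.$$

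For $J$ disjoint from $I$, put

$$f_J(\alpha)=\frac{\Pr(x_J=\alpha\mid X')}{\Pr(x_J=\alpha)},\qquad g_J(\beta)=\frac{\Pr(y_J=\beta\mid Y')}{\Pr(y_J=\beta)}.$$

Let $L=16\lambda^2$. Call the cell *final* if $f_J,g_J\le L^{|J|}$ for all such $J$.

We may assume that $R$ is nonempty. Start with the single cell $R$, with $I=\varnothing$; its weight is at most $1$. If a cell is not final, let $\Lambda>L$ be the largest of all the numbers $f_J(\alpha)^{1/|J|}$ and $g_J(\beta)^{1/|J|}$, for $J\neq\varnothing$. By symmetry, suppose that $f_J(\alpha)=\Lambda^{|J|}$, and let $p=\Pr(x_J=\alpha\mid X')$. Split the cell as follows, omitting empty pieces.

The part where $x_J\ne\alpha$ keeps the set $I$. Its weight is

$$(1-p)^{1/4}W(z)\le(1-p/4)W(z).$$

The part where $x_J=\alpha$ is divided according to the value $\beta$ of $y_J$, and each piece receives the set $I\cup J$. Such a piece has density $d f_J(\alpha)g_J(\beta)\le d\Lambda^{2|J|}$. Since the marginals of $\pi_z$ are uniform,

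$$\sum_\beta\pi_z(x_J=\alpha,\ y_J=\beta)=\Pr(x_J=\alpha)=p\Lambda^{-|J|}.$$

These pieces therefore have total weight at most

$$p(\lambda\Lambda^{-1/2})^{|J|}W(z)\le(p/4)W(z).$$

Thus, splitting does not increase the total weight. Each new cell has a smaller rectangle or a larger set $I$, so the process terminates. It produces a partition of $R$ into final cells, independent of $z$, whose total weight is at most $1$ at every $z$.

For a final cell, write the density of $\pi_{b,a}$ as $1+K_{b,a}$ and expand the product over $b\notin I$. This gives

$$\pi_z(X'\times Y')=\gamma(z)\sum_{J\cap I=\varnothing}H_J(z),\tag{4}$$

where

$$\gamma(z)=\pi_z(x_I=\xi,\ y_I=\eta)\,d,\qquad H_J(z)=E\Big[f_J(x_J)g_J(y_J)\prod_{b\in J}K_{b,z_b}(x_b,y_b)\Big],$$

the expectation being uniform. The function $\gamma H_J$ depends only on $z_{I\cup J}$, and $H_\varnothing=1$.

Since $Ef_J=Eg_J=1$, both $\|f_J\|^2$ and $\|g_J\|^2$ are at most $L^{|J|}$. Operator norms multiply under tensor products, so $|H_J|\le(L\rho)^{|J|}$. By (3),

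$$\sum_J\lambda^{|J|}|H_J(z)|\le(1+\lambda L\rho)^t\le e^{1/2}<2.\tag{5}$$

In particular, $\sum_{J\ne\varnothing}|H_J|<1$, and the sum in (4) is positive. Consequently, $\pi_z(R)=0$ forces $\gamma(z)=0$ for every final cell.

Now add (4) over the final cells, retaining the terms with $|I|+|J|\le w$. Because $\lambda^{|I|}\gamma(z)\le W(z)$, inequality (5) bounds the omitted terms in total by $2\lambda^{-w}$. ∎

Next, we obtain mixing distributions from matchings and cuts. Consider a block of $2s+3$ nodes, with $s\ge2$. An *arrangement* consists of an ordered triple of distinct nodes, called *ports*, and a division of the other nodes into $s$ *pairs*. Fix $u\in\{s+1,s+2\}$ and $a\in\{0,1\}^3$ with $a_1+a_2+a_3\equiv u\pmod2$. A set $y$ of $u$ nodes is *compatible* with an arrangement $x$ if it splits no pair of $x$ and its indicator takes the values $a_1,a_2,a_3$ at the ports.

**Lemma 3.** The uniform distribution on the compatible $(x,y)$ is $(8/\sqrt s)$-mixing.

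**Proof.** The distribution is invariant under permutations of the nodes, so its marginals are uniform. It suffices to show that

$$E\big[E(g\mid x)^2\big]\le(54/s)\,Eg^2\tag{6}$$

for every function $g(y)$ of mean zero.

We use the following standard fact (see Ref. 17). Under permutations of the nodes, the space of functions of $y$ is the orthogonal sum of pairwise nonisomorphic irreducible subspaces $V_0,\dots,V_{s+1}$. Here, $V_0$ consists of the constants, and $V_j$ contains the nonzero function

$$g(y)=(y_1-y_2)(y_3-y_4)\cdots(y_{2j-1}-y_{2j}),\tag{7}$$

where $y$ is identified with its indicator. The left side of (6) is an invariant quadratic form, so its operator is a scalar on each $V_j$. We therefore need only check (6) for the functions (7), with $j\ge1$. Call $1,\dots,2j$ the *test nodes* and $\{1,2\},\dots,\{2j-1,2j\}$ the *test couples*. Note that $g^2$ is the indicator of $g\ne0$.

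Say that $x$ is *good* if nodes $1$ and $2$ are each paired with a node that is not a test node. Interchanging these two pairs preserves compatibility and changes the sign of $g$. Hence, $E(g\mid x)=0$ for good $x$.

Fix $y$ with $g(y)\ne0$. Both $y$ and its complement have at least $s+1$ nodes, of which exactly $j$ are test nodes. By symmetry within these two sets, each of the nodes $1,2$ is a port with conditional probability at most $3/s$, and is paired with a test node with conditional probability at most $(j-1)/s$. Thus,

$$\Pr(x\text{ is not good}\mid g\ne0)\le6j/s.\tag{8}$$

We also claim that, for every $x$,

$$\Pr(g\ne0\mid x)\le9/j.\tag{9}$$

If a test couple is a pair of $x$, the probability is zero. Otherwise, at least $j-3$ test couples contain no port. Each of these meets two pairs, and shares a pair with at most two other test couples. We can thus select $l\ge(j-3)/3$ of them that meet $2l$ distinct pairs.

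Given $x$, the set $y$ contains a uniformly chosen collection of a fixed number of pairs. Call $y$ *balanced* if it contains exactly one of the two pairs belonging to each selected couple. This is necessary for $g(y)\ne0$. From a balanced set, remove the pair at one selected couple and add the missing pair at another. There are $l(l-1)$ ways to do so. Each resulting set is compatible and unbalanced, and it arises from exactly four balanced sets. The probability of being balanced is therefore at most

$$\frac{4}{4+l(l-1)}\le\frac3{l+1}\le\frac9j,$$

which proves (9).

Since $|E(g\mid x)|\le\Pr(g\ne0\mid x)$, the left side of (6) is at most

$$(9/j)\Pr(x\text{ is not good and }g\ne0).$$

Now (8) gives (6). ∎

The blocks will be joined along a cubic graph $G$ on the nodes $1,\dots,t$, in which at least $k/6$ edges leave every set of $k\le t/2$ nodes. Such graphs exist for all large even $t$ (Ref. 18). Let $u_1,\dots,u_t$ be integers with odd sum. Let $Z_b$ be the set of assignments of bits to the three half-edges at $b$ whose sum has the parity of $u_b$. For $z\in Z=\prod_bZ_b$, let $D(z)$ be the set of edges whose two halves receive different bits. This set always has odd cardinality.

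**Lemma 4.** There is a real function $\psi$ on $Z$ such that

$$\sum_z|\psi(z)|\le2^t,\qquad\sum_z\psi(z)\big(|D(z)|-1\big)=-1,\tag{10}$$

and such that $\sum_z\psi(z)H(z)=0$ whenever $H$ depends on at most $t/20$ coordinates and vanishes at all $z$ with $|D(z)|=1$.

**Proof.** Let $\mathcal E$ be the edge set, so that $|\mathcal E|=3t/2$. Suppose that two edges $e,e'$ each have an end in a connected set $C$ of nodes. Join these ends by a path in $C$. Flip the bits of $e$ and $e'$ at these ends, and flip both bits of every edge of the path. This is a bijection of $Z$ that changes only coordinates in $C$ and replaces $D(z)$ by $D(z)\triangle\{e,e'\}$.

Since $G$ is connected, every odd set $D\subset\mathcal E$ therefore occurs as some $D(z)$. Let $\sigma_D$ be the uniform distribution on $\{z\mid D(z)=D\}$, and define

$$\psi=\sum_{D\text{ odd}}c_D\sigma_D,\qquad c_D=2^{1-|\mathcal E|}\sum_{A\subset\mathcal E,\ |A|<|\mathcal E|/2}(-1)^{|A\cap D|}.$$

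The characters in the last sum are orthonormal under the uniform distribution on odd sets, because no two of the sets $A$ are complementary. By the Cauchy–Schwarz inequality, $\sum_D|c_D|\le2^{|\mathcal E|/2}\le2^t$. Expansion in characters also gives

$$\sum_{D\text{ odd}}c_D\,p(D)=p(\varnothing)\tag{11}$$

for every function $p$ on the subsets of $\mathcal E$ that depends on fewer than $|\mathcal E|/2$ edges. Since $|D|-1$ is a sum of such functions, (10) follows.

Let $H$ depend only on $z_I$, where $|I|\le t/20$. The graph $G-I$ has a component $C$ with more than $t/2$ nodes. Otherwise, counting the edges leaving its components would give $(t-|I|)/6\le3|I|$, which is false. The set $\mathcal E_0$ of edges with no end in $C$ thus has fewer than $3t/4=|\mathcal E|/2$ members.

If two odd sets agree on $\mathcal E_0$, they differ in an even number of edges, each with an end in $C$. The bijections above then show that the mean of $H$ under $\sigma_D$ depends only on $D\cap\mathcal E_0$. By (11), $\sum_z\psi(z)H(z)$ equals the mean of $H$ under $\sigma_{\{e\}}$ for any $e\notin\mathcal E_0$. This mean is zero by hypothesis. ∎

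**Proof of Theorem 1.** By Edmonds' description, we may take for $M$ a matrix with one row for the nonnegativity of each edge variable, and one row for each odd node set $U$ with $3\le|U|\le n-3$. The entry in row $U$ and column $v$ is one less than the number of edges of the matching $v$ that leave $U$. All entries are at most $n$.

Put $\lambda=2^{40}$ and $s=2^{256}t^2$, where $t$ is the largest even integer for which $t(2s+3)\le n$. Then $t$ is of order $n^{1/3}$, and (3) holds with $\rho=8/\sqrt s$. Choose $t$ disjoint blocks of $2s+3$ nodes, one for each node of $G$, and fix a perfect matching of the remaining nodes. Let $u_1=s+2$ and $u_b=s+1$ for $b>1$. The sum of these numbers is odd.

Let $X_b$ be the set of arrangements of block $b$, with ports indexed by the half-edges at $b$. Let $Y_b$ be the family of its subsets of size $u_b$. Lemma 3 supplies the distributions $\pi_{b,a}$, $a\in Z_b$, required by Lemma 2.

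Each $x\in X$ determines a perfect matching $v(x)$. It consists of the fixed matching, the pairs in all the blocks, and, for each edge of $G$, the edge joining the two corresponding ports. Each $y\in Y$ determines the odd set $U(y)=\bigcup_by_b$. On the support of $\pi_z$, the edges of $v(x)$ leaving $U(y)$ are precisely those corresponding to $D(z)$. Hence,

$$M(U(y),v(x))=|D(z)|-1.\tag{12}$$

For matrices $B$ of the same shape as $M$, define

$$\Psi(B)=\sum_z\psi(z)\,E_{\pi_z}B(U(y),v(x)).$$

By (10) and (12), $\Psi(M)=-1$.

An admissible rectangle $R$ pulls back to a rectangle in $X\times Y$. By (12), this has $\pi_z$-probability zero whenever $|D(z)|=1$. Apply Lemma 2 with $w=t/20$. By Lemma 4, every term of the approximating sum is annihilated by $\psi$. Therefore,

$$|\Psi(1_R)|\le2^t\cdot2\lambda^{-t/20}=2^{1-t}.\tag{13}$$

Now take a faithful formulation of $Q_n$. Let $B$ be one of the nonzero matrices in Lemma 1(a), and let $r$ be its rank. Choose $r$ rows of $B$ spanning a parallelepiped of greatest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Separating the signs, we can write $B$ as a sum of $2r$ terms $\pm\alpha(F)\beta(v)$, where $0\le\alpha\le1$ and $0\le\beta\le n$. Each product is an integral of indicators of rectangles:

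$$\alpha(F)\beta(v)=\int_0^1\!\int_0^n1_{\{\alpha(F)>p\}}\,1_{\{\beta(v)>q\}}\,dq\,dp.$$

Subrectangles of admissible rectangles are admissible. Thus, (13) gives

$$|\Psi(B\cdot1_R)|\le2rn\,2^{1-t}\tag{14}$$

for every admissible $R$, the product being entrywise.

The zero sets of the nonzero rows of $B$ are equal or disjoint. We can therefore label the nonzero rows and nonzero columns so that an entry among them vanishes exactly when its two labels agree. Color the labels red or blue, independently and with equal probabilities. Let $R$ be the product of the red rows and the blue columns. Then $M\ge B>0$ on $R$, so $R$ is admissible. Each positive entry of $B$ lies in $R$ with probability $1/4$. Hence, $B=4E[B\cdot1_R]$, and (14) yields $|\Psi(B)|\le16rn\,2^{-t}$.

Adding over the matrices $B_i$, we obtain

$$1=|\Psi(M)|\le16n\,2^{-t}\sum_i(k_i+2)\le32n\,2^{-t}\sum_i(k_i+1).$$

The size is thus at least $2^t/(32n)$. Since $t$ is of order $n^{1/3}$, the theorem follows. ∎

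The same bound holds for $\sum_i\dim K_i$ if $Q_n$ is an affine image of an affine section of $K_1\times\dots\times K_m$, where each $K_i$ is a pointed closed convex cone whose nonzero proper faces are rays. To see this, replace the cones by faces so that the section meets the relative interior of their product. Conic duality, as in Ref. 8, then gives $M=\sum_iB_i$, where $B_i(F,v)=\langle a_{Fi},x^i_v\rangle$ with $a_{Fi}\in K_i^*$ and $x^i_v\in K_i$. Label a nonzero column by the ray through $x^i_v$, and a nonzero row by the face on which $a_{Fi}$ vanishes. An entry vanishes exactly when its labels agree, and $\operatorname{rank}B_i\le\dim K_i$. The preceding argument applies unchanged.

**Proof of Theorem 2.** Let the admissible rectangles $R_1,\dots,R_m$ form a smallest cover of the positive entries of $M$. Divide each positive entry equally among the rectangles containing it. This writes $M$ as a sum of matrices $B_i$ with supports $R_i$. A nonzero row of $B_i$ vanishes only in zero columns, so $B_i$ is faithful, and Lemma 1(b) applies.

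Conversely, suppose that every two facets meet, and take the matrices of Lemma 1(a). Row $F$ of $B_i$ vanishes at all vertices of the facet $F$. The zero sets of the nonzero rows therefore meet pairwise, so they coincide. The support of each $B_i$ is then an admissible rectangle, and $m\ge\operatorname{rc}(Q)$.

It remains to check that any two of Edmonds' inequalities are tight at a common perfect matching when $n\ge6$. Two odd sets divide the nodes into four parts. Exactly two parts are odd, and an edge between these crosses both cuts. Take one such edge and match all other nodes within their parts. For an odd set $U$ and an edge $e$, take an edge leaving $U$ that shares exactly one end with $e$, and complete the matching within $U$ and its complement. Finally, two given edges are both avoided by one of three edge-disjoint perfect matchings.

The estimate $\operatorname{rc}(Q_n)=O(n^4)$ is that of Refs. 3–4. ∎

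**Proof of Theorem 3.** Let $\theta=r+2$. For $0\le j<2^r$ with binary digits $j_0,\dots,j_{r-1}$, put $c_j=\sum_ij_i\theta^i$. These numbers increase strictly with $j$. Given positive numbers $\ell_j$, let $Q_\ell$ be the polygon with vertices

$$v_b=\sum_{j<b}\ell_j(1,c_j),\qquad0\le b\le2^r.$$

Edge $k$ joins $v_k$ to $v_{k+1}$, and one further edge closes the polygon. The slack of $v_b$ at edge $k$ can be taken as

$$M(k,b)=\sum_{j<b}\ell_j(c_j-c_k)-\sum_{j<k}\ell_j(c_j-c_k).\tag{15}$$

For given $j,k$, write $d_i=j_i-k_i$, $\Delta=c_j-c_k$, and $H=\sum_id_i^2$. Define

$$g_i(k,j)=d_i^2\Delta/r+d_i\theta^i(1-H/r).$$

Then $\sum_ig_i=\Delta$, and $g_i=0$ if $d_i=0$. We claim that $g_i$ is nonzero and has the sign of $j-k$ if $d_i\ne0$. This is clear when $i$ is the highest position in which $j$ and $k$ differ. If the highest such position is $h>i$, then $|\Delta|>\theta^hr/(r+1)$. Hence, $|\Delta|/r>\theta^{h-1}\ge\theta^i$, and the first term determines the sign.

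For $0\le i<r$ and $\beta\in\{0,1\}$, define a matrix $B_{i\beta}$ as follows. In the rows with $k_i=\beta$, use (15) with $g_i(k,j)$ in place of $c_j-c_k$. Let all other rows be zero. These matrices, together with one containing only the row of the closing edge, have sum $M$. That last matrix is faithful and has rank $1$.

When $k_i=\beta$, the entry $B_{i\beta}(k,b)$ is the sum of $\ell_j|g_i(k,j)|$ over the edges $j$ between edge $k$ and $v_b$ along the path $v_0,\dots,v_{2^r}$. If such a row vanishes at two vertices, then every edge $j$ between them has $j_i=\beta$, and the two columns are equal. Thus, $B_{i\beta}$ is faithful.

For $k_i=\beta$, the function $g_i(k,\cdot)$ is $j_i-\beta$ times an affine function of the other $r-1$ digits of $j$. These functions lie in a space of dimension $r$. Allowing for the term in (15) that is independent of $b$, we get $\operatorname{rank}B_{i\beta}\le r+1$. Lemma 1(b) now gives a faithful formulation of size at most $2r(r+2)+2=2(r+1)^2$, for every $\ell$.

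A semidefinite formulation of order $p$ of a plane set is specified by at most $(p^2+2)(p^2+1)\le6p^4$ real parameters. The condition that it represents $Q_\ell$ is semialgebraic, by the Tarski–Seidenberg theorem, and each choice of parameters represents at most one $Q_\ell$. The vectors $\ell$ so obtained therefore form a set of dimension at most $6p^4$. This set has measure zero if $6p^4<2^r$. For almost every $\ell$, then, each semidefinite formulation of $Q_\ell$ has order $p\ge(2^r/6)^{1/4}>2^{r/4-1}$. ∎
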